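\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\boldsymbol}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}

\title{Threshold cascades in bounded-degree random networks:\\ all-time approximation at a tipping point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Linear Threshold Model, an agent adopts an action whenever enough of the agents she observes do so, and drops it otherwise. Como, Rossi and Fagnani proved that, on the directed configuration model with $n$ agents, the fraction of adopters follows a one-dimensional recursion as long as neighborhoods look like trees. We obtain an approximation that holds at all times, including when the recursion starts at a tipping point, that is, at a repelling fixed point in $(0,1)$. We assume that the degrees are bounded, that the network statistics converge, and that the limiting recursion has no fixed point of slope one. At a tipping point the deterministic prediction can fail. We prove that the whole trajectory nevertheless follows the same recursion, started from a seed displaced by an asymptotically Gaussian amount of order $n^{-1/2}$ with explicit positive variance. This gives the width of the critical window, the limiting probability of each outcome, and, up to a bounded number of steps, the time at which the deterministic prediction fails inside the window. If the limiting seed is not a repelling fixed point, no displacement is needed and the failure probability is exponentially small in $n$.
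\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a convention, a technology or a protest takes over a population may depend on a very small change in the number of its early adopters. Granovetter's Linear Threshold Model (LTM) \cite{Gra} is a standard description of this effect. Each of $n$ agents has a state $Z_i(t)\in\{0,1\}$ and a threshold $\rho_i$, and observes her out-neighbors in a fixed directed graph. She takes state $1$ at time $t+1$ if and only if at least $\rho_i$ of them are in state $1$ at time $t$. States can thus change in both directions, whereas in the \emph{progressive} variant state $1$ is permanent. The quantity of interest is the fraction of adopters $z(t)=\frac1n\sum_iZ_i(t)$.

Como, Rossi and Fagnani \cite{CRF} studied the LTM on the directed configuration model. They compared $z(t)$ with the output of a recursion
\begin{equation}\label{rec}
x(0)=\xi,\qquad x(t+1)=\phi(x(t)),\qquad y(t+1)=\psi(x(t)),
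\end{equation}
where the polynomials $\phi,\psi$ and the seed $\xi$ are computed from the statistics of degrees, thresholds and initial states. Let $d_{\max}$, $k_{\max}$ and $\ov d$ be the largest in-degree, the largest out-degree and the average degree. Their main theorem \cite[Theorem 1]{CRF} says that, if $n\ge d_{\max}k_{\max}^{2t+3}/(\ov d\eps)$, then $|z(t)-y(t)|\le\eps$ with probability at least $1-2e^{-\eps^2\beta n}$, where $\beta$ decays exponentially in $t$. It gives no information beyond about $\log n/(2\log k_{\max})$ steps. Some restriction is unavoidable. In their simulations started near a repelling fixed point of $\phi$ \cite[Figure 3]{CRF}, half of the runs go to $0$ and half go to $1$, at varying times, so no deterministic curve describes them.

This paper determines what happens at such a tipping point. We assume bounded degrees, convergent statistics, and that the limiting $\phi$ has no fixed point of slope $1$. Suppose that the seed $\xi_n$ tends to a fixed point $x^*\in(0,1)$ of slope $\lambda>1$. We show that there is a random seed $\hat\xi_n$, determined by the network, such that
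\[
\sqrt n\,(\hat\xi_n-\xi_n)\Rightarrow N(0,\varsigma^2),\qquad
\sup_{t\ge0}\big|z(t)-y_n(t;\hat\xi_n)\big|\to0\quad\text{in probability}.
\]
Here $y_n(t;w)$ is the output of the recursion started from $w$, and $\varsigma^2>0$ is given in \eqref{variance}. The critical window therefore has width $n^{-1/2}$, and inside it the outcome emerges after about $\log n/(2\log\lambda)$ steps. By then neighborhoods are far from being trees. For the majority rule with three observed agents, the tree that would determine the state of one agent has about $n^{1.35}$ leaves.

The closest earlier results fall into three groups. For the progressive model on configuration models, the final size is known \cite{Ami,Lel,ACM}, as are central limit theorems \cite{ABC,ACS} and critical windows for bootstrap percolation and the $k$-core \cite{BP,JL}. Those proofs use an exploration in which each link acts once, which is not available when states keep changing. The progressive model also cannot start at a tipping point in our sense, since there $\phi(0)\ge\xi$. For reversible majority dynamics, nearly balanced initial conditions have been analyzed on Erd\H os--R\'enyi graphs whose degrees grow with $n$ \cite{BD,SS,GS}. Finally, random initial conditions are known to describe the escape of Markov processes from unstable equilibria \cite{Bak,BCHK}. In particular, Becker and Panagiotou \cite{BeP} obtain Gaussian limit laws for majority-type protocols in which agents sample new neighbors at every step. In our setting the dynamics is deterministic, and the same bounded set of neighbors is used forever.

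The contributions are thus (a) the all-time approximation at a tipping point, in Theorem \ref{thm}(ii); (b) the outcome probabilities and the sharp range of validity of \eqref{rec}, in Corollary \ref{cor}; and (c) as a step towards them, an exponential bound uniform in time for seeds that are not repelling fixed points, in Theorem \ref{thm}(i). The main tool is Proposition \ref{prop:step}, a one-sided estimate of the error made by \eqref{rec} in one step, which is valid at every time. It adapts two known ideas: concentration by resampling, as in Chatterjee \cite{Cha}, and perturbing a random number of variables to make the effect of a few more small, as in Montanari \cite{Mon}. The use of state histories and cavity states is in the spirit of \cite{KM}.

Section \ref{sec:model} defines the model and Section \ref{sec:rec} studies the recursion near its fixed points. Section \ref{sec:approx} proves the approximation results. Section \ref{sec:hom} computes the variance for homogeneous networks, and Section \ref{sec:concl} lists the cases left open.

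\medskip\noindent\textbf{Notational conventions.}
We write $u_\pm=\max(\pm u,0)$ for the positive and negative parts of an expression in parentheses, and $\phi^t$ for the $t$-th iterate of $\phi$. Vectors are compared entrywise. The symbol $\Rightarrow$ denotes convergence in law, $o_P$ and $O_P$ refer to $n\to\infty$ in probability, and $\Phi$ is the standard normal distribution function. Constants $C$ may change from line to line and depend only on the degree bound and the limiting statistics. Constants $C_T$ may also depend on $T$.

\section{The Linear Threshold Model and the configuration model ensemble}\label{sec:model}

Fix an integer $\Delta\ge1$. A \emph{type} $\tau=(d,k,r,s)$ consists of an in-degree $0\le d\le\Delta$, an out-degree $0\le k\le\Delta$, a threshold $0\le r\le k+1$ and an initial state $s\in\{0,1\}$. The value $r=k+1$ is needed only in auxiliary arguments. The update rule of type $\tau$ is
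\[
f_\tau(v_1,\dots,v_k)=\1\{v_1+\dots+v_k\ge r\}.
\]
By \emph{statistics} we mean a probability vector $\mb p=(p_\tau)$ with $\ov d:=\sum_\tau dp_\tau=\sum_\tau kp_\tau>0$. It is \emph{compatible} with $n$ if every $np_\tau$ is an integer.

For compatible $n$ and $\mb p$, give the agents $i\in\mc V=\{1,\dots,n\}$ types $\tau_i=(\delta_i,\kappa_i,\rho_i,\sigma_i)$ with frequencies $\mb p$, and put $f_i=f_{\tau_i}$. Let $\mc L$ be a set of $l=n\ov d$ links, partitioned into sets $\mc L_i$ of size $\kappa_i$. The links in $\mc L_i$ have \emph{tail} $i$. Fix $\nu:\mc L\to\mc V$ with $|\nu^{-1}(i)|=\delta_i$, let $\pi$ be a uniform permutation of $\mc L$, and let $\nu(\pi(e))$ be the \emph{head} of $e$. This is the ensemble $\mc C_{n,\mb p}$ of \cite{CRF}. The LTM is
\[
Z_i(0)=\sigma_i,\qquad Z_i(t+1)=f_i\big((S_e(t))_{e\in\mc L_i}\big),\qquad S_e(t):=Z_{\nu(\pi(e))}(t).
\]
We call $S_e(t)$ the \emph{signal} on $e$, and write $S_e[0,T]$ and $Z_i[0,T]$ for histories up to time $T$. Besides $z(t)$ we use
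\[
a(t)=\frac1l\sum_i\delta_iZ_i(t)=\frac1l\sum_eS_e(t).
\]

To \emph{hold} an agent at $1$ means to give her initial state $1$ and threshold $0$. To hold her at $0$ means to give her initial state $0$ and threshold $\kappa_i+1$. Holding a deterministic set of agents gives again a configuration model, with modified statistics. The rules are monotone, so raising initial states or holding agents at $1$ can only raise the states at all times. Exchanging the names $0$ and $1$ turns the LTM into the LTM with types $(d,k,k+1-r,1-s)$. This is what we mean below by \emph{symmetry}.

\begin{lemma}\label{lem:uniform}
Fix $t\ge0$ and condition on all the signals at times $0,\dots,t-1$. Then $Z(0),\dots,Z(t)$ are determined, and $\pi$ is uniform among the permutations under which the head of each link $e$ has history $S_e[0,t-1]$.
\end{lemma}
\begin{proof}
The given signals determine the states up to time $t$ through the update rule. A permutation that produces these signals has the stated property. Conversely, by induction on time, a permutation with this property produces these states and signals.
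\end{proof}

Thus the links split into \emph{classes} according to their history, and heads are assigned within the classes by independent uniform bijections.

\section{The recursion near its fixed points}\label{sec:rec}

For statistics $\mb p$, put $q_\tau=dp_\tau/\ov d$ and $\varphi_\tau(x)=\P(\mathrm{Bin}(k,x)\ge r)$. The recursion \eqref{rec} is defined by
\[
\phi=\sum_\tau q_\tau\varphi_\tau,\qquad \psi=\sum_\tau p_\tau\varphi_\tau,\qquad \xi=\sum_\tau sq_\tau,\qquad y(0)=\sum_\tau sp_\tau .
\]
Since
\begin{equation}\label{pivotal}
\varphi_\tau'(x)=k\,\P(\mathrm{Bin}(k-1,x)=r-1),
\end{equation}
these polynomials are non-decreasing and $\Delta$-Lipschitz on $[0,1]$. A fixed point of $\phi$ is \emph{attracting} if $\phi'<1$ there, and \emph{repelling} if $\phi'>1$.

\begin{assumption}\label{ass}
The network is drawn from $\mc C_{n,\mb p^{(n)}}$, where $n\to\infty$ along some sequence. The statistics $\mb p^{(n)}$ are compatible with $n$, have degrees at most $\Delta$ and thresholds $r\le k$, and converge to statistics $\mb p$. Every fixed point in $[0,1]$ of the map $\phi$ associated with $\mb p$ is attracting or repelling.
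\end{assumption}

No rate of convergence is required. Objects computed from $\mb p^{(n)}$ carry a subscript $n$, as in $\phi_n,\psi_n,\xi_n,x_n(t),y_n(t)$. For $w\in[0,1]$ we set $y_n(0;w)=y_n(0)$ and $y_n(t+1;w)=\psi_n(\phi_n^t(w))$.

Every orbit of $\phi$ is monotone and converges to a fixed point. It can converge to a repelling one only by hitting it. In that case $\phi$ is non-constant, hence injective on $[0,1]$, and the orbit started there. So $x(t)$ tends to an attracting fixed point unless $\xi$ is a repelling one.

We speak of the \emph{tipping case} when Assumption \ref{ass} holds and $\xi=x^*$ is a repelling fixed point in $(0,1)$. The adjacent fixed points $x_-<x^*<x_+$ then exist and are attracting. For large $n$ the map $\phi_n$ has a unique fixed point $x_n^*$ near $x^*$, and $x_n^*\to x^*$. We put
\[
\lambda=\phi'(x^*),\qquad\lambda_n=\phi_n'(x_n^*),\qquad y_\pm=\psi(x_\pm).
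\]
Some $\varphi_\tau$ with $p_\tau>0$ is strictly increasing, so $y_-<\psi(x^*)<y_+$.

Choose $\eta>0$ and $\gamma<1<\lambda_0$ so that the intervals $J=[x^*-\eta,x^*+\eta]$ and $J_\pm=[x_\pm-\eta,x_\pm+\eta]\cap[0,1]$ are disjoint and, for large $n$, $\phi_n'\ge\lambda_0$ on $J$ and $\phi_n'\le\gamma$ on $J_\pm$. Let $I$ be the convex hull of $J_-\cup J_+$. For large $n$ we have $\phi_n(J)\supseteq J$, and $\phi_n$ maps each of $J_-$, $J_+$ and $I$ into itself.

\begin{lemma}\label{lem:dyn}
In the tipping case the following hold for large $n$.
\begin{enumerate}
\item[(i)] $(\phi_n^t)'\le C\lambda_n^t$ on $I$, for all $t\ge0$.
\item[(ii)] For every $\eps>0$ there is $K$ such that, for large $n$, if $w\in J$ and $\lambda_n^t|w-x_n^*|\ge K$, then $|\phi_n^t(w)-x_\pm|\le\eps$. The sign is that of $w-x_n^*$.
\item[(iii)] Let $w\in[x_-,x_+]$ and let $v(T),v(T+1),\dots$ be any sequence in $[0,1]$. For all $t\ge T$,
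\[
v(t)-\phi_n^{t-T}(w)\le C\lambda_n^t\Big(\lambda_n^{-T}(v(T)-w)_++\sum_{s=T}^{t-1}\lambda_n^{-s}\big(v(s+1)-\phi_n(v(s))\big)_+\Big).
\]
The same bound with negative parts holds for $\phi_n^{t-T}(w)-v(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $I\setminus(J\cup J_-\cup J_+)$ the map $\phi_n$ moves points away from $x^*$ by at least a fixed amount. An orbit in $I$ therefore spends a possibly empty initial stretch in $J$. If this stretch ends, the orbit enters $J_-$ or $J_+$ within a bounded number of steps and stays there.

During the initial stretch the distances to $x_n^*$ grow at least by the factor $\lambda_0$, so their sum is bounded. Also $\log\phi_n'(u)=\log\lambda_n+O(|u-x_n^*|)$ on $J$. Hence, up to the exit time from $J$, both $(\phi_n^t)'(w)$ and, for $w\ne x_n^*$, the ratio $(\phi_n^t(w)-x_n^*)/(w-x_n^*)$ are within a constant factor of $\lambda_n^t$. Later steps multiply the derivative by at most a constant, which gives (i). The exit time $m$ satisfies $\lambda_n^m|w-x_n^*|\le C$, so in (ii) we have $\lambda_n^{t-m}\ge K/C$. Since $\phi_n$ contracts $J_\pm$ and $\phi_n(x_\pm)\to x_\pm$, this gives (ii).

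For (iii), let $u(T-1)=(v(T)-w)_+$ and $u(s)=(v(s+1)-\phi_n(v(s)))_+$ for $s\ge T$. If $u(s)>(1-\gamma)\eta/2$ for some $s<t$, the claimed bound exceeds $1$ once $C$ is large. Otherwise define $\ov v(T)=w+u(T-1)$ and $\ov v(s+1)=\min\{1,\phi_n(\ov v(s))+u(s)\}$. Then $v\le\ov v$ by monotonicity. Moreover $\ov v$ stays in $I$ up to time $t$, because $\phi_n\le x_++(1+\gamma)\eta/2$ on $I$ for large $n$. Now telescope the sequence $\phi_n^{t-s}(\ov v(s))$ and apply (i) to each difference. The lower bound is symmetric.
\end{proof}

\section{Approximation results over an infinite time horizon}\label{sec:approx}

After recalling the local approximation, we proceed in four steps. First we show that the dynamics never leaves the vicinity of an attracting fixed point, even if a small set of agents is held adversarially. Second, we bound the error of the recursion in one step at an arbitrary time. Third, we deduce that at a tipping point the errors made after a large fixed time $T$ hardly matter. Fourth, we show that the errors made before time $T$ are asymptotically Gaussian.

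\subsection{The branching process}

Consider the random directed tree in which every node, including the root, has an independent type with law $(q_\tau)$ and as many children as its out-degree. Let $S(t)$ be the state of the root in the LTM on this tree. If the root has type $\tau=(d,k,r,s)$, then
\begin{equation}\label{tree}
S(0)=s,\qquad S(t+1)=f_\tau(S^1(t),\dots,S^k(t)),
\end{equation}
where $S^1,S^2,\dots$ are independent copies of the sequence $S$, independent of $\tau$. In particular $\E S(t)=x(t)$. The next lemma is the argument of \cite[Section 4.2]{CRF}, in the form that we need.

\begin{lemma}\label{lem:local}
Consider $\mc C_{n,\mb p}$ for any compatible $n$ and $\mb p$. For a function $g$ with $|g|\le1$, let
\[
G=\frac1n\sum_ig\big(\tau_i,(S_e[0,T])_{e\in\mc L_i}\big),\qquad
\langle g\rangle_{\mb p}=\sum_\tau p_\tau\,\E g\big(\tau,(S^j[0,T])_{j\le k}\big).
\]
Then $|\E G-\langle g\rangle_{\mb p}|\le C_T/n$ and $\P(|G-\E G|>\eps)\le2e^{-\eps^2n/C_T}$. A given agent lies on a directed cycle of length at most $T$ with probability at most $C_T/n$. Here $C_T$ depends only on $T$, $\Delta$ and a positive lower bound on $\ov d$. Moreover, $\langle g\rangle_{\mb p}$ is continuous in $\mb p$.
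\end{lemma}
\begin{proof}
The $i$-th summand is determined by the out-neighborhood of $i$ of depth $T+1$. Reveal its boundedly many links one at a time. Each new head has been seen before with probability at most $C_T/n$, and the law of its type is within $C_T/n$ of $(q_\tau)$ in total variation. This proves the claims on the mean and on cycles. Exchanging two values of $\pi$ changes at most $C_T$ summands, since in-degrees are bounded. The Azuma--Hoeffding inequality, applied to the martingale that reveals the values of $\pi$ in order, gives the tail bound. Finally, $\langle g\rangle_{\mb p}$ is a polynomial in the $p_\tau$ and $q_\tau$.
\end{proof}

\subsection{The LTM near an attracting fixed point}

\begin{proposition}\label{prop:trap}
Let $\mb p$ be statistics for which $x(t)$ converges to an attracting fixed point $x_\infty$, and let $y(t)$ be the corresponding output. For every $\eps>0$ there are $\beta>0$ and a neighborhood $\mc U$ of $\mb p$ such that, for all large $n$ and all compatible $\mb p'\in\mc U$, the LTM on $\mc C_{n,\mb p'}$ satisfies
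\[
\P\Big(\sup_{t\ge0}|z(t)-y(t)|>\eps\Big)\le e^{-\beta n}.
\]
\end{proposition}
\begin{proof}
By symmetry it suffices to bound $z(t)-y(t)$ from above.

\emph{Step 1: changes of state become rare on the tree.} Let $\chi(t)=\P(S(t)\ne S(t+1))$. In \eqref{tree}, replace the inputs $S^j(t)$ by $S^j(t+1)$ one at a time. The $j$-th replacement changes the output only if $S^j(t)\ne S^j(t+1)$ and exactly $r-1$ of the other inputs equal $1$. Those inputs are independent of each other and of $S^j$, and have mean $x(t)$ or $x(t+1)$. By \eqref{pivotal}, $\chi(t+1)\le(\phi'(x_\infty)+o(1))\chi(t)$ as $t\to\infty$. Hence $\chi(t)\to0$.

\emph{Step 2: a barrier on the tree.} Choose $\gamma_0<1$ and $0<\eta_0\le\eps/(4\Delta)$ such that $\phi'\le\gamma_0$ at the points of $[0,1]$ within $2\eta_0$ of $x_\infty$. Choose $T$ such that $\chi(T)\le(1-\gamma_0)\eta_0/2$ and $|x(t)-x_\infty|\le\eta_0$ for $t\ge T$. Let $\mc W$ be the set of the $2^T$ histories $w\in\{0,1\}^{T+1}$ that end in $0$, and let $\mu_w=\P(S[0,T]=w)$.

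Given $u\in[0,1]^{\mc W}$, attach independent uniform marks $U^j\in[0,1]$ to the children of the root. Put $\tilde S^j=1$ if $S^j(T)=1$, and $\tilde S^j=\1\{U^j\le u_w\}$ if $S^j[0,T]=w\in\mc W$. The mean of $\tilde S^j$ is $x(T)+m(u)$, where $m(u)=\sum_w\mu_wu_w$. Define
\[
F_w(u)=\P\big(S[0,T]=w,\ f_\tau(\tilde S^1,\dots,\tilde S^k)=1\big).
\]
Note that $f_\tau(\tilde S^1,\dots,\tilde S^k)\ge S(T+1)$. Splitting according to the value of $S(T+1)$ gives, when $m(u)\le\eta_0$,
\[
\sum_{w\in\mc W}F_w(u)\le\chi(T)+\phi(x(T)+m(u))-\phi(x(T))\le\frac{1+\gamma_0}2\,\eta_0 .
\]
Let $\vartheta=2^{-T-1}(1-\gamma_0)\eta_0$. Consider the map whose $w$-th coordinate is $\min\{1,(F_w(u)+\vartheta)/\mu_w\}$, read as $1$ if $\mu_w=0$. It is continuous and sends the compact convex set $\{u:m(u)\le\eta_0\}$ into itself. By Brouwer's theorem there is $u$ with $m(u)\le\eta_0$ and
\begin{equation}\label{barrier}
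\mu_wu_w=F_w(u)+\vartheta\qquad\text{whenever }u_w<1 .
\end{equation}

\emph{Step 3: the barrier in the network.} Let $V(j)$, $j\ge0$, be the progressive dynamics started from $V(0)=Z(T)$: agents in state $1$ keep it, and the others follow the usual rule. Then $Z(T+j)\le V(j)$. Say that a link is \emph{hit} at stage $j$ if its head has state $1$ in $V(j)$.

Condition on the signals up to time $T$. The links hit at stage $0$ are those with $S_e(T)=1$. The sets of links hit up to stage $j$ determine $V(j+1)$. They therefore determine the number of links of class $w\in\mc W$ hit at stage $j+1$, namely
\[
\sum_{i:\,Z_i[0,T]=w}\delta_iV_i(j+1).
\]
By Lemma \ref{lem:uniform}, the newly hit links of each class form a uniform subset of the appropriate size among those not yet hit, independently over classes. We may thus use independent uniform marks $U_e$, independent of the signals up to time $T$, and let the links of each class be hit in increasing order of their marks.

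Define $\tilde S_e$ from $S_e[0,T]$ and $U_e$ as in Step 2, and put $\tilde Z_i=f_i((\tilde S_e)_{e\in\mc L_i})$. Consider the event that
\begin{equation}\label{barrier2}
\sum_{i:\,Z_i[0,T]=w}\delta_i\tilde Z_i\le\big|\{e:S_e[0,T]=w,\ U_e\le u_w\}\big|\qquad\text{whenever }u_w<1 .
\end{equation}
On this event every link that is ever hit has $\tilde S_e=1$. Indeed, if this is true up to stage $j$, then $V_i(j+1)\le\tilde Z_i$ for all agents with history in $\mc W$. By \eqref{barrier2}, the links of class $w$ hit at stage $j+1$ then have marks at most $u_w$. It follows that $Z(t)\le\tilde Z$ for all $t>T$.

Apply Hoeffding's inequality to the marks, which are independent over agents, and Lemma \ref{lem:local} to the conditional means. The two sides of \eqref{barrier2}, divided by $l$, and the average $\frac1n\sum_i\tilde Z_i$ are within any prescribed distance of $F_w(u)$, $\mu_wu_w$ and $\psi(x(T)+m(u))$, respectively. This fails with exponentially small probability, uniformly over $\mb p'$ in a small enough neighborhood of $\mb p$. By \eqref{barrier}, outside such an exceptional event \eqref{barrier2} holds and
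\[
z(t)\le\psi(x_\infty)+3\Delta\eta_0\le y(t)+4\Delta\eta_0\le y(t)+\eps,\qquad t>T.
\]
Lemma \ref{lem:local} covers the times $t\le T$.
\end{proof}

In the tipping case the dynamics approaches $y_\pm$ only after a diverging time, in a configuration that depends on the wiring. The exponential bound lets us handle this by a union bound.

\begin{lemma}\label{lem:absorb}
In the tipping case, for every $\eps>0$ there are $\vartheta\in(0,\eps]$ and $t_0$ such that the following holds for both signs, with probability tending to one. If $|z(t_1)-y_\pm|\le\vartheta$ for some $t_1\ge t_0$, then $|z(t)-y_\pm|\le\eps$ for all $t\ge t_1$.
\end{lemma}
\begin{proof}
Change the initial state to $1$ for a small fixed proportion, rounded down, of the agents of each type with $s=0$. This gives a process $Z^\uparrow\ge Z$ on the same graph. Its limiting statistics have the same $\phi,\psi$ and a seed in $(x^*,x_+)$, so their output $y^\uparrow(t)$ tends to $y_+$. Apply Proposition \ref{prop:trap} to them with tolerance $\eps/2$, obtaining $\beta$ and $\mc U$. Take $\vartheta\le\eps/2$ so small that, for large $n$, there are at most $e^{\beta n/2}$ sets of at most $2\vartheta n$ agents, and holding any of them at $0$ keeps the statistics in $\mc U$. Take $t_0$ with $|y^\uparrow(t)-y_+|\le\vartheta/2$ for $t\ge t_0$.

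Use a union bound, and Proposition \ref{prop:trap} once more with tolerance $\vartheta/2$. With probability tending to one, at all times $t\ge t_0$:
\begin{itemize}
\item the fraction of adopters in $Z^\uparrow$ is at most $y_++\vartheta$;
\item for every set $B$ with $|B|\le2\vartheta n$, the fraction of adopters in $Z^\uparrow$ with $B$ held at $0$ is at least $y_+-\eps$.
\end{itemize}
Suppose that $z(t_1)\ge y_+-\vartheta$. Then $B=\{i:Z_i(t_1)<Z_i^\uparrow(t_1)\}$ has at most $2\vartheta n$ elements. The process $Z^\uparrow$ with $B$ held at $0$ lies below $Z^\uparrow$ and vanishes on $B$. It therefore lies below $Z$ at time $t_1$, and hence at all later times. Thus $y_+-\eps\le z(t)\le y_++\vartheta$ for $t\ge t_1$. The argument works for every small enough $\vartheta$, and the case of $y_-$ is symmetric.
\end{proof}

\subsection{The error in one step}

This subsection uses only that degrees are at most $\Delta$ and that $l/n$ is bounded away from zero. For $B\subseteq\mc V$, let $Z^B(t)$ be the LTM with $B$ held at $1$. Define \emph{cavity states} by $X_h^B(t)=1$ for $h\in B$ and
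\[
X_h^B(0)=\sigma_h,\qquad X_h^B(t+1)=f_h\Big(\big(Z^{B\cup\{h\}}_{\nu(\pi(e))}(t)\big)_{e\in\mc L_h}\Big)\qquad\text{for }h\notin B.
\]
So $X_h^B(t)$ is the state that $h$ would choose if those who observe her always saw a $1$. Three properties follow from the definition and monotonicity.
\begin{enumerate}
\item[(a)] $Z_h(t)\le Z_h^B(t)\le X_h^B(t)$, and $X_h^B(t)$ is non-decreasing in $B$.
\item[(b)] $X_h^B(t)$ does not depend on the heads of the links with tail in $B$.
\item[(c)] $X_h^B(t)=Z_h^B(t)$ if $h$ lies on no directed cycle of length at most $t$.
\end{enumerate}
Put
\[
\alpha^B(t)=\frac1l\sum_h\delta_hX_h^B(t),\qquad\zeta^B(t)=\frac1n\sum_hX_h^B(t).
\]

Let $M\ge2$ be a parameter. Let $N$ have the geometric law $\P(N=j)=M^{-1}(1-M^{-1})^j$, $j\ge0$, and let $i_1,i_2,\dots$ be uniform agents. All these variables are independent of each other and of $\pi$. Put $Q_j=\{i_1,\dots,i_j\}$ and $Q=Q_N$. We write $\alpha^+=\alpha^Q$ and $\zeta^+=\zeta^Q$, and define $\alpha^-,\zeta^-$ symmetrically, holding at $0$ instead of $1$. By (a),
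\begin{equation}\label{sandwich}
\alpha^-(t)\le a(t)\le\alpha^+(t),\qquad\zeta^-(t)\le z(t)\le\zeta^+(t).
\end{equation}
The expected gap
\[
b(t)=\E[\alpha^+(t)-\alpha^-(t)]
\]
controls the effect of holding a few more agents.

\begin{lemma}\label{lem:extra}
Let $m\le\Delta+1$. Let $(j_1,\dots,j_m)$ be a random tuple of agents, independent of $(\pi,Q)$, that takes each value with probability at most $Cn^{-m}$. Then $B=Q\cup\{j_1,\dots,j_m\}$ satisfies, for all $t$,
\[
\E[\alpha^B(t)-\alpha^Q(t)]\le Cb(t)/M,\qquad\E[\zeta^B(t)-\zeta^Q(t)]\le C/M .
\]
\end{lemma}
\begin{proof}
The differences are nonnegative, so at the cost of a constant factor we may take $B=Q_{N+m}$. Let $G(j)=\E[\alpha^{Q_j}(t)-\alpha^\emptyset(t)]\ge0$. Since $\P(N+m=j)\le(1-M^{-1})^{-m}\P(N=j)$,
\[
\E G(N+m)-\E G(N)\le\big((1-M^{-1})^{-m}-1\big)\E G(N)\le\frac CM\,\E G(N).
\]
Finally, $\E G(N)\le b(t)$ because $\alpha^\emptyset\ge a\ge\alpha^-$. For $\zeta$ the corresponding function $G$ is at most $1$.
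\end{proof}

\begin{proposition}\label{prop:step}
For all $t\ge0$ and $M\ge2$, and for either choice of sign,
\begin{align}
\E\big(\alpha^\pm(t+1)-\phi_n(\alpha^\pm(t))\big)_\pm&\le C\Big(\frac Mn+\frac1{\sqrt n}+\sqrt{\frac{b(t)+b(t+1)}M}\,\Big),\label{step-a}\\
\E\big(\zeta^\pm(t+1)-\psi_n(\alpha^\pm(t))\big)_\pm&\le C\Big(\frac Mn+\frac1{\sqrt n}+\frac1{\sqrt M}\Big).\label{step-z}
\end{align}
\end{proposition}
\begin{proof}
By symmetry we treat the upper sign. Let
\[
D=D(\pi,Q)=\big(\alpha^Q(t+1)-\phi_n(\alpha^Q(t))-\Delta|Q|/l\big)_+\in[0,1].
\]
Since $\E|Q|\le M$, inequality \eqref{step-a} will follow from
\begin{equation}\label{goal}
\E D^2\le C\Big(\frac1n+\frac{b(t)+b(t+1)}M\Big).
\end{equation}
Let $i$ be an agent independent of $(\pi,Q)$ with $\P(i=v)=\delta_v/l$. Let $Y$ be the value of $f_i$ on the signals that $i$ receives at time $t$ in $Z^{Q\cup\{i\}}$. Then $X_i^Q(t+1)\le Y+\1\{i\in Q\}$. Averaging over $i$ and multiplying by $D\ge0$ gives
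\begin{equation}\label{stein}
\E D^2\le\E\big[\big(Y-\varphi_{\tau_i}(\alpha^Q(t))\big)D\big].
\end{equation}

\emph{Rewiring the links of $i$.} We realize $\pi$ as follows. Take a uniform permutation $\pi'$ and uniform links $g_1,\dots,g_\Delta$, independent of each other and of $(Q,i)$. Write $k=\kappa_i$ and $\mc L_i=\{e_1,\dots,e_k\}$, and set
\[
\pi=\pi'\circ(e_1\,g_1)\circ\dots\circ(e_k\,g_k).
\]
Each of $\pi$ and $\pi'$ is uniform and independent of $(Q,i,g_1,\dots,g_\Delta)$. The agents $h_j=\nu(\pi'(g_j))$, $j\le\Delta$, are independent with law $(\delta_v/l)_v$, and are independent of $(\pi',Q,i)$. Where needed, we show the permutation as an extra argument.

Let $A$ be the event that $i,h_1,\dots,h_k$ are distinct and $g_1,\dots,g_k\notin\mc L_i$. Then $\P(A^c)\le C/n$. On $A$ the transpositions are disjoint, and $e_j$ has head $h_j$ under $\pi$. Let $B_j=Q\cup\{i\}\cup\{h_m:m\le\Delta,\ m\ne j\}$. We claim that, on $A$,
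\begin{equation}\label{cavity}
Z_{h_j}^{Q\cup\{i\}}(t;\pi)\le X_{h_j}^{B_j}(t;\pi'),\qquad j\le k.
\end{equation}
To see this, compare $Z^{Q\cup\{i\}}(\cdot\,;\pi)$ with $Z^B(\cdot\,;\pi')$, where $B=Q\cup\{i,h_1,\dots,h_\Delta\}=B_j\cup\{h_j\}$. A link outside $\mc L_i$ either has the same head in both systems, or is one of $g_1,\dots,g_k$ and always carries the signal $1$ in the second. Agent $i$ is held in both. By induction on time, all states, and all signals on links outside $\mc L_i$, are at least as large in the second system. If $h_j\in B_j$, the right side of \eqref{cavity} is $1$. Otherwise both sides equal $\sigma_{h_j}$ when $t=0$, and for $t\ge1$ they are the values of $f_{h_j}$ on the signals at time $t-1$ in the two systems. This proves \eqref{cavity}.

Let $Y'=f_i\big(X^Q_{h_1}(t;\pi'),\dots,X^Q_{h_k}(t;\pi')\big)$. By \eqref{cavity} and (a),
\[
Y\le Y'+\1_{A^c}+\sum_{j\le\Delta}\big(X_{h_j}^{B_j}(t;\pi')-X_{h_j}^Q(t;\pi')\big).
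\]
Since $h_j$ is independent of $(\pi',Q,B_j)$, the $j$-th term of the sum has mean $\E[\alpha^{B_j}(t;\pi')-\alpha^Q(t;\pi')]$. This is at most $Cb(t)/M$ by Lemma \ref{lem:extra}. As $0\le D\le1$, \eqref{stein} becomes
\begin{equation}\label{stein2}
\E D^2\le\E\big[\big(Y'-\varphi_{\tau_i}(\alpha^Q(t;\pi))\big)D(\pi,Q)\big]+C\Big(\frac1n+\frac{b(t)}M\Big).
\end{equation}

\emph{Replacing $\pi$ by $\pi'$.} Let $B'$ consist of $Q$, of $i$, and of the tails of $g_1,\dots,g_\Delta$. The two permutations agree on the links with tail outside $B'$. By (b) and (a), $\alpha^{B'}(s;\pi)=\alpha^{B'}(s;\pi')$, and this number dominates both $\alpha^Q(s;\pi)$ and $\alpha^Q(s;\pi')$. Applying Lemma \ref{lem:extra} once to each permutation gives
\[
\E\big|\alpha^Q(s;\pi)-\alpha^Q(s;\pi')\big|\le Cb(s)/M,\qquad s\ge0.
\]
Hence replacing $\pi$ by $\pi'$ in the expectation on the right of \eqref{stein2} changes it by at most $C(b(t)+b(t+1))/M$. After the replacement that expectation is zero, because
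\[
\E[Y'\mid\pi',Q,i]=\varphi_{\tau_i}(\alpha^Q(t;\pi')).
\]
This proves \eqref{goal}.

For \eqref{step-z}, repeat the argument with $i$ uniform on $\mc V$ and $D=(\zeta^Q(t+1)-\psi_n(\alpha^Q(t))-|Q|/n)_+$. The second bound of Lemma \ref{lem:extra} gives $\E|\zeta^Q(t+1;\pi)-\zeta^Q(t+1;\pi')|\le C/M$. The other terms are bounded as before, using $b(t)\le1$.
\end{proof}

\subsection{The escape from a tipping point}

In this subsection and the next we are in the tipping case. For $T\ge0$, define the seed that reproduces the value observed at time $T$. If $a(T)\in J$, let $\hat\xi_{n,T}$ be the unique point of $J$ with
\[
\phi_n^T(\hat\xi_{n,T})=a(T).
\]
Otherwise let $\hat\xi_{n,T}=\xi_n$. For fixed $T$ we have $x_n(T)\to x^*$, so the second alternative has exponentially small probability by Lemma \ref{lem:local}.

\begin{proposition}\label{prop:track}
Fix $T\ge0$ and take $M=\lambda^{-T/2}\sqrt n$. For all large $n$ there is a random variable $\Xi\ge0$ such that
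\begin{equation}\label{track}
\big|\alpha^\pm(t)-\phi_n^t(\hat\xi_{n,T})\big|\le\Xi\,\frac{\lambda_n^t}{\sqrt n}\qquad\text{for all }t\ge T,
\end{equation}
and $\E\Xi\le C\lambda^{-T/2}$, with $C$ independent of $T$.
\end{proposition}
\begin{proof}
Let $w=\phi_n^T(\hat\xi_{n,T})$, which lies in $J$ for large $n$. Let $u^\pm(s)=(\alpha^\pm(s+1)-\phi_n(\alpha^\pm(s)))_\pm$. Apply the upper bound of Lemma \ref{lem:dyn}(iii) to $\alpha^+$ and the lower bound to $\alpha^-$. By \eqref{sandwich}, inequality \eqref{track} holds with
\[
\Xi=C\sqrt n\Big(\lambda_n^{-T}\big(\alpha^+(T)-\alpha^-(T)+|a(T)-w|\big)+\sum_{s\ge T}\lambda_n^{-s}\big(u^+(s)+u^-(s)\big)\Big).
\]
Since $u^\pm\le1$, the mean of $\Xi$ is finite. We bound it in terms of itself.

Consider first the terms at time $T$. We have $\sqrt n\,\E|a(T)-w|\to0$. Given $Q$, the network with $Q$ held at $1$ is a configuration model. The state $x^Q$ of its recursion satisfies
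\[
x^Q(0)\le\xi_n+C|Q|/n,\qquad x^Q(s+1)\le\phi_n(x^Q(s))+C|Q|/n .
\]
Lemma \ref{lem:dyn}(iii), started at time $0$, gives $x^Q(T)\le x_n(T)+C\lambda_n^T|Q|/n$. By Lemma \ref{lem:local} and property (c), $\E[\alpha^+(T)\mid Q]\le x^Q(T)+C_T/n$. With the symmetric bound for $\alpha^-$, this yields
\[
\sqrt n\,\lambda_n^{-T}b(T)\le C\lambda^{-T/2}+C_T/\sqrt n .
\]

Next, \eqref{track} implies $b(s)\le2\lambda_n^s\,\E\Xi/\sqrt n$ for $s\ge T$. Inserting this and the value of $M$ in \eqref{step-a} gives
\[
\sqrt n\,\E u^\pm(s)\le C\big(1+\lambda^{T/4}\lambda_n^{s/2}\sqrt{\E\Xi}\,\big),\qquad s\ge T.
\]
Multiply by $\lambda_n^{-s}$ and sum over $s\ge T$. Since $\lambda_n\to\lambda>1$ and $T$ is fixed, for large $n$ we obtain
\[
\E\Xi\le C\lambda^{-T/2}+C\lambda^{-T/4}\sqrt{\E\Xi}.
\]
This forces $\E\Xi\le C\lambda^{-T/2}$.
\end{proof}

\subsection{Gaussian fluctuations of the seed}

Let $S^1,S^2,\dots$ be as in \eqref{tree}, for the limiting statistics. Each $S^j(t)$ has mean $x^*$. For $\tau=(d,k,r,s)$ define the bounded centered variables
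\[
R_\tau(t)=d\big(f_\tau(S^1(t),\dots,S^k(t))-\varphi_\tau(x^*)\big)-\lambda\sum_{j=1}^k\big(S^j(t)-x^*\big),
\]
and put
\begin{equation}\label{variance}
\varsigma^2=\frac1{\ov d^{\,2}}\sum_\tau p_\tau\,\E\Big[\Big(\sum_{t\ge0}\lambda^{-t-1}R_\tau(t)\Big)^2\Big].
\end{equation}
Let $\varsigma_T^2$ be the same expression with the inner sum restricted to $t<T$. Then $\varsigma_T\to\varsigma$.

\begin{proposition}\label{prop:clt}
For fixed $T\ge1$, $\sqrt n(\hat\xi_{n,T}-\xi_n)\Rightarrow N(0,\varsigma_T^2)$. Moreover, $\varsigma>0$.
\end{proposition}
\begin{proof}
We compare sampling without replacement with independent sampling through common uniform variables, a device in the spirit of H\'ajek \cite{Haj}. We use the fact that axis-parallel boxes form a Donsker class \cite[Sections 2.1, 2.5 and 2.6]{vdVW}. Precisely, take $m$ independent uniform points in a unit cube of fixed dimension, and let $\mathbb G_m(B)$ be $m^{-1/2}$ times the centered number of points in the box $B$. Then
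\begin{equation}\label{donsker}
\sup_B|\mathbb G_m(B)|=O_P(1),\qquad
\sup_{\mathrm{vol}(B\triangle B')\le\eps_m}|\mathbb G_m(B)-\mathbb G_m(B')|=o_P(1)\quad\text{if }\eps_m\to0 .
\end{equation}

\emph{Step 1: representation of the signals.} Let $U_e(t)$, for $e\in\mc L$ and $t<T$, be independent and uniform on $[0,1]$. Let $\theta=(\theta_w)$ be a family of numbers in $[0,1]$ indexed by the binary words of length less than $T$. Define recursively
\[
S_e^\theta(t)=\1\{U_e(t)\le\theta_w\},\qquad w=S_e^\theta[0,t-1].
\]
For deterministic $\theta$ the histories $S_e^\theta[0,T-1]$ are independent, with a common law $\mu^\theta$. The history equals $w\in\{0,1\}^T$ exactly when $(U_e(t))_{t<T}$ lies in a certain box $B_w(\theta)$, of volume $\mu^\theta(w)$.

By Lemma \ref{lem:uniform}, given the earlier signals, the links of each class with $S_e(t)=1$ form a uniform subset of known size, independently over classes. We may take them to be the links of the class with the smallest $U_e(t)$. The true signals are then $S_e^{\hat\theta}(t)$, where $\hat\theta_w$ is the largest mark selected in class $w$, or $0$ if none is selected.

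Choose a deterministic $\theta^\circ$ such that $\mu^{\theta^\circ}$ is the law of $S[0,T-1]$. The empirical law of the link histories tends to $\mu^{\theta^\circ}$ by Lemma \ref{lem:local}. By \eqref{donsker} it differs from $\mu^{\hat\theta}$ by $O_P(n^{-1/2})$. Now $\theta_w$ is the conditional probability under $\mu^\theta$ of a $1$ after the prefix $w$. Hence $\hat\theta_w\to\theta^\circ_w$ in probability for each prefix of positive $\mu^{\theta^\circ}$-probability. It follows that
\begin{equation}\label{boxes}
\mathrm{vol}\big(B_w(\hat\theta)\triangle B_w(\theta^\circ)\big)=o_P(1),\qquad w\in\{0,1\}^T.
\end{equation}
Indeed, the sides of the box converge if $\mu^{\theta^\circ}(w)>0$, and otherwise both volumes tend to zero.

\emph{Step 2: linearization.} For $t<T$ let
\[
g_{i,t}(\theta)=\delta_if_i\big((S_e^\theta(t))_{e\in\mc L_i}\big)-\lambda\sum_{e\in\mc L_i}S_e^\theta(t),
\]
and let $\ov g_{i,t}(\theta)$ be its mean for deterministic $\theta$. As a function of the marks on $\mc L_i$, it is a linear combination of indicators of the boxes $B_{w_1}(\theta)\times\dots\times B_{w_{\kappa_i}}(\theta)$. The coefficients depend only on $t$ and $\tau_i$. Apply \eqref{donsker} to the agents of each type, using the second part and \eqref{boxes} if $p_\tau>0$, and the first part if $p_\tau=0$. This gives
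\begin{equation}\label{equi}
\sum_i\big(g_{i,t}(\hat\theta)-\ov g_{i,t}(\hat\theta)\big)=\sum_iR_i(t)+o_P(\sqrt n),\qquad R_i(t):=g_{i,t}(\theta^\circ)-\ov g_{i,t}(\theta^\circ).
\end{equation}
The vectors $(R_i(t))_{t<T}$ are independent over $i$ and distributed as $(R_{\tau_i}(t))_{t<T}$.

Let $\hat x_t$ be the mean of coordinate $t$ under $\mu^{\hat\theta}$. The left side of \eqref{equi} equals
\[
l\big(a(t+1)-\lambda a(t)-\phi_n(\hat x_t)+\lambda\hat x_t\big).
\]
We know that $\hat x_t-a(t)=O_P(n^{-1/2})$ and $a(t)\to x^*$ in probability. So $\phi_n'-\lambda=o_P(1)$ between these two points, and $\hat x_t$ may be replaced by $a(t)$ at a cost $o_P(\sqrt n)$. Therefore
\begin{equation}\label{linear}
\sqrt n\big(a(t+1)-\phi_n(a(t))\big)=\frac1{\ov d\sqrt n}\sum_iR_i(t)+o_P(1).
\end{equation}

\emph{Step 3: the limit.} We have $a(0)=\xi_n$. By the mean value theorem,
\[
a(t+1)-x_n(t+1)=(\lambda+o_P(1))\big(a(t)-x_n(t)\big)+\big(a(t+1)-\phi_n(a(t))\big).
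\]
Likewise, $a(T)-x_n(T)=(\lambda^T+o_P(1))(\hat\xi_{n,T}-\xi_n)$ when $a(T)\in J$. Together with \eqref{linear}, these give
\[
\sqrt n(\hat\xi_{n,T}-\xi_n)=\frac1{\ov d\sqrt n}\sum_i\sum_{t<T}\lambda^{-t-1}R_i(t)+o_P(1).
\]
The central limit theorem for bounded independent variables proves the first claim.

\emph{Step 4: positivity.} Suppose that $\varsigma=0$, and fix $\tau$ with $p_\tau>0$. Then $\sum_t\lambda^{-t-1}R_\tau(t)=0$ almost surely. Since $\xi>0$, for every $m$ there is positive probability that all nodes within depth $m$ in the trees defining $S^1,\dots,S^k$ have initial state $1$. Thresholds do not exceed out-degrees, so on this event $S^j(t)=1$ for all $j\le k$ and $t\le m$. Then, for $t\le m$,
\[
R_\tau(t)=c_\tau:=d(1-\varphi_\tau(x^*))-\lambda k(1-x^*).
\]
Letting $m\to\infty$ gives $c_\tau=0$. But $\sum_\tau p_\tau c_\tau=\ov d(1-x^*)(1-\lambda)\ne0$, a contradiction.
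\end{proof}

\subsection{The approximation theorem}

The four propositions now give the main result.

\begin{theorem}\label{thm}
Let Assumption \ref{ass} hold, and let $z(t)$ be the fraction of adopters in the LTM.
\begin{enumerate}
\item[(i)] Suppose that $\xi$ is not a repelling fixed point of $\phi$. For every $\eps>0$ there is $\beta>0$ such that, for large $n$,
\[
\P\Big(\sup_{t\ge0}|z(t)-y_n(t)|>\eps\Big)\le e^{-\beta n}.
\]
\item[(ii)] Suppose that $\xi$ is a repelling fixed point of $\phi$ in $(0,1)$. There are random variables $\hat\xi_n\in[0,1]$, determined by the network, such that
\[
\sqrt n(\hat\xi_n-\xi_n)\Rightarrow N(0,\varsigma^2),\qquad\sup_{t\ge0}\big|z(t)-y_n(t;\hat\xi_n)\big|\to0\quad\text{in probability},
\]
where $\varsigma^2>0$ is given by \eqref{variance}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The orbit $x(t)$ tends to an attracting fixed point. Every small enough interval centered at that point, intersected with $[0,1]$, is mapped into itself by $\phi_n$ for large $n$. Also $x_n(t)\to x(t)$ for each $t$. Hence $\sup_t|y_n(t)-y(t)|\to0$, and Proposition \ref{prop:trap} applies.

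(ii) Fix $\eps>0$ and take $\vartheta,t_0$ from Lemma \ref{lem:absorb}. Take $K$ from Lemma \ref{lem:dyn}(ii) with tolerance $\vartheta/(3\Delta)$. Fix $L\ge2$, and $T$ so large that $\varsigma_T\ge\varsigma/2$. Write $\hat y(t)=y_n(t;\hat\xi_{n,T})$. Let
\[
r_n=\max\{n^{-1/2},|\xi_n-x_n^*|\},\qquad t_1=\min\{t:\lambda_n^{t-1}r_n\ge KL\}.
\]
Since $r_n\to0$, we have $t_1\to\infty$. Also $\lambda_n^{t_1}\le CKL\sqrt n$, so $t_1=O(\log n)$.

\emph{Times up to $t_1$.} Take $M$ as in Proposition \ref{prop:track}. The errors in \eqref{step-z}, summed over $t<t_1$, have mean $O(n^{-1/4}\log n)$. Use \eqref{sandwich} and \eqref{track} for $t>T$, and Lemma \ref{lem:local} and Proposition \ref{prop:clt} for $t\le T$. We get
\[
\max_{t\le t_1}|z(t)-\hat y(t)|\le CKL\,\Xi+o_P(1).
\]
By Markov's inequality, this maximum exceeds $\vartheta/2$ with probability at most $CKL\lambda^{-T/2}/\vartheta+o(1)$.

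\emph{The shifted seed is not too close to $x_n^*$.} We claim that
\begin{equation}\label{anti}
\limsup_n\P\big(|\hat\xi_{n,T}-x_n^*|<r_n/L\big)\le C/L .
\end{equation}
Pass to a subsequence along which $\sqrt n(\xi_n-x_n^*)\to c\in[-\infty,\infty]$, and use Proposition \ref{prop:clt}. If $c$ is infinite, the probability tends to zero. Otherwise it tends to the $N(0,\varsigma_T^2)$-measure of the interval with center $-c$ and radius $\max\{1,|c|\}/L$. For $|c|\le1$ this is at most $C/L$, since $\varsigma_T\ge\varsigma/2$. For $|c|>1$ the interval is at distance at least $|c|/2$ from the origin, where the density is at most $C/|c|$. This proves \eqref{anti}.

\emph{Times after $t_1$.} Outside the event in \eqref{anti}, Lemma \ref{lem:dyn}(ii) gives, for one of the two signs, $|\hat y(t)-y_\pm|\le\vartheta/2$ for all $t\ge t_1$. If also $|z(t_1)-\hat y(t_1)|\le\vartheta/2$, then on the event of Lemma \ref{lem:absorb} we have $|z(t)-y_\pm|\le\eps$ for all $t\ge t_1$. Altogether,
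\[
\limsup_n\P\Big(\sup_{t\ge0}|z(t)-y_n(t;\hat\xi_{n,T})|>2\eps\Big)\le\frac CL+\frac{CKL}{\vartheta}\lambda^{-T/2}.
\]
Letting $T\to\infty$ and then $L\to\infty$ shows that the left side tends to zero as $T\to\infty$.

Finally, let $e_n(T)$ be the sum of $\E\sup_t|z(t)-y_n(t;\hat\xi_{n,T})|$ and the L\'evy distance between the law of $\sqrt n(\hat\xi_{n,T}-\xi_n)$ and $N(0,\varsigma^2)$. We have shown that $\lim_T\limsup_ne_n(T)=0$. Hence $e_n(T_n)\to0$ for some deterministic sequence $T_n$, and we take $\hat\xi_n=\hat\xi_{n,T_n}$.
\end{proof}

\begin{corollary}\label{cor}
In the tipping case, suppose that $\sqrt n(\xi_n-x_n^*)\to c\in[-\infty,\infty]$. Put $t_n^*=\log n/(2\log\lambda_n)$, and let $t_n$ be nonnegative integers.
\begin{enumerate}
\item[(i)] If $t_n-t_n^*\to+\infty$ and $0<\eps<(y_+-y_-)/2$, then
\[
\P\Big(\sup_{t\ge t_n}|z(t)-y_\pm|\le\eps\Big)\to\Phi(\pm c/\varsigma).
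\]
\item[(ii)] If $c$ is infinite, then $\sup_{t\ge0}|z(t)-y_n(t)|\to0$ in probability.
\item[(iii)] If $c$ is finite, then $\max_{t\le t_n}|z(t)-y_n(t)|\to0$ in probability if and only if $t_n-t_n^*\to-\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{thm}(ii) we may replace $z(t)$ by $y_n(t;\hat\xi_n)$. Note that $\hat\xi_n\in J$ for large $n$.

(i) The variable $\sqrt n(\hat\xi_n-x_n^*)$ tends in law to $N(c,\varsigma^2)$, or in probability to $c$ if $c$ is infinite. So it is positive with limiting probability $\Phi(c/\varsigma)$, and $\lambda_n^{t_n-1}|\hat\xi_n-x_n^*|\to\infty$ in probability. Apply Lemma \ref{lem:dyn}(ii).

(ii) Here $\hat\xi_n-\xi_n=o_P(|\xi_n-x_n^*|)$. Fix $\eps$ and take $K$ from Lemma \ref{lem:dyn}(ii). At the times with $\lambda_n^t|\xi_n-x_n^*|\le2K$, the orbits of $\xi_n$ and $\hat\xi_n$ differ by $o_P(1)$ uniformly, by Lemma \ref{lem:dyn}(i). With probability tending to one, both are within $\eps$ of the same attracting point at all later times.

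(iii) If $t_n-t_n^*\to-\infty$, then $\lambda_n^{t_n}|\hat\xi_n-\xi_n|=o_P(1)$, and Lemma \ref{lem:dyn}(i) applies. Otherwise $t_n-t_n^*$ is bounded below along a subsequence. For a large fixed integer $m$, along this subsequence $s_n=\lfloor t_n^*\rfloor-m\le t_n$. By Lemma \ref{lem:dyn}(i), $|x_n(s_n-1)-x_n^*|\le C(|c|+1)\lambda_n^{-m}$. So $y_n(s_n)\le(\psi(x^*)+y_+)/2$ for large $n$, provided $m$ is large enough. On the other hand, for each fixed $K$ the event $\lambda_n^{s_n-1}(\hat\xi_n-x_n^*)\ge K$ has probability bounded away from zero, because $\varsigma>0$. By Lemma \ref{lem:dyn}(ii), a large $K$ makes $y_n(s_n;\hat\xi_n)$ as close to $y_+$ as we wish on that event. Thus convergence fails.
\end{proof}

\section{Homogeneous networks}\label{sec:hom}

Let all agents have out-degree $k$ and threshold $r$, with $2\le r<k$. Let the in-degrees be bounded and the statistics convergent, and put $m_2=\sum_\tau d^2p_\tau$. Then $\phi(x)=\psi(x)=\P(\mathrm{Bin}(k,x)\ge r)$. By \cite[Lemma 4]{CRF}, its fixed points are $0$ and $1$, of slope zero, and one repelling point $x^*\in(0,1)$. So Assumption \ref{ass} holds, Theorem \ref{thm} covers every seed, and $y_-=0$, $y_+=1$.

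Take $\xi=x^*$. On the $k$-ary tree, $S(t)$ is a function of the initial states in generation $t$ alone. The variables $R_\tau(t)$ are therefore independent over $t$. The output of the rule has variance $x^*(1-x^*)$, and its covariance with the sum of its inputs is $\lambda x^*(1-x^*)$. Hence
\[
\E R_\tau(t)^2=x^*(1-x^*)(d^2-2d\lambda^2+k\lambda^2).
\]
Since $\ov d=k$, formula \eqref{variance} becomes
\begin{equation}\label{hom}
\varsigma^2=\frac{x^*(1-x^*)}{\lambda^2-1}\Big(\frac{m_2}{k^2}-\frac{\lambda^2}k\Big).
\end{equation}
Unequal in-degrees thus widen the critical window, although they do not change $\phi$ or $\psi$.

\begin{example}
For the majority rule with all in- and out-degrees equal to $3$, we have $x^*=1/2$, $\lambda=3/2$ and $\varsigma^2=1/20$. If $n/2+c\sqrt n+o(\sqrt n)$ agents start in state $1$, then almost all agents are in state $1$ at all late times with limiting probability $\Phi(\sqrt{20}\,c)$. When the three observed agents are sampled afresh at each step, the variance is $1/(4(\lambda^2-1))=1/5$ \cite[Theorem 1.3]{BeP}. The two models have the same recursion, but the window of the fixed regular network is half as wide.
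\end{example}

\begin{example}
The simulations in \cite[Figure 3]{CRF} use $n=2000$, $k=7$ and $r=3$. Here $x^*\approx0.2559$ and $\lambda\approx2.108$. If all in-degrees equal $7$, then \eqref{hom} gives $\varsigma\approx0.142$. For the seeds $0.246$, $0.256$ and $0.266$ used there, the limiting formula $\Phi(\sqrt n(\xi_n-x^*)/\varsigma)$ gives about $0.001$, $0.52$ and $0.999$. The reported runs went to zero, split evenly, and went to one, respectively.
\end{example}

\section{Conclusion}\label{sec:concl}

Under Assumption \ref{ass}, the recursion of \cite{CRF} describes the LTM at all times when the limiting seed is not a repelling fixed point. At a repelling fixed point in $(0,1)$ it does so after one Gaussian correction of the seed. Unlike the finite-time bound of \cite{CRF}, these results are asymptotic, and we give no rate of convergence in Theorem \ref{thm}(ii). We do not treat unbounded degrees, undirected networks, fixed points of slope one, or seeds that tend to a repelling endpoint of $[0,1]$.

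\end{document}
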